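# Does Trajectory Q-Learning Need More Than One Induction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory Q-Learning (TQL) optimizes a distortion risk measure of the return of a whole trajectory. Its main guarantee, due to Zhou et al., is that greedy updates improve the policy and lead to an optimal one. We prove both assertions together, by one induction whose step is a single line. The proof needs no optimality equation, no prior existence of an optimal policy, and no counting of policies. It allows arbitrary state and action spaces and bounds the number of updates by the horizon. The same line covers non-terminating tasks under a tail condition, which holds for every distortion risk measure when rewards are bounded and discounted. A counterexample shows that such tasks do require a condition.

## 1 Introduction

Risk-sensitive reinforcement learning (RSRL) judges a policy by a risk measure of its return. Distributional methods [2, 3] make such measures easy to estimate, but maximizing them state by state need not optimize the whole trajectory. For deterministic dynamics, Zhou et al. [1] address this with TQL, whose policy and critic depend on the history. Their main result is that a greedy update never lowers the risk-sensitive value [1, Theorem 4.2], and that repeated updates reach an optimal policy.

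Their argument has three stages. It first proves improvement by unfolding the return along the new trajectory. A second induction then compares a solution of an optimality equation with an optimal policy. Finally, finiteness turns strict improvement into termination.

In this paper, we replace the three stages by one. We fix a history and study its whole sequence of values under policy iteration. This sequence *interlaces* with the best values among the children of that history. Monotonicity and optimality therefore pass from children to parent through the same inequality. The ingredients come from classical rollout and policy iteration, and we credit them in Section 5. Our contribution is to arrange them into a single induction for the entire guarantee.

## 2 Preliminaries

### 2.1 Histories and Risk Measures

As in [1], transitions $s'=M(s,a)$ are deterministic, rewards $R(s,a)$ are random and drawn independently at each step, and $\gamma\in(0,1]$. A *history* $h=(s_0,a_0,\dots,s_t)$ records states and actions. Its *child* $ha$ is obtained by appending $a$ and $M(s_t,a)$. If the episode has ended at $h$, we put $ha=h$. A *policy* is a deterministic map from histories to actions.

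A *trajectory* $\tau$ is a complete state-action sequence, terminated or infinite. Its *score* is
$$J(\tau)=\beta\Big[\sum_t\gamma^tR(s_t,a_t)\Big],\qquad \beta[X]=\int_0^1F_X^{-1}(u)\,dg(u).$$
Here the distortion $g$ is continuous and non-decreasing, with $g(0)=0$ and $g(1)=1$. Scores are assumed finite.

### 2.2 Values and Policy Iteration

Let $V^\pi(h)$ be the score of the trajectory that begins with $h$ and then follows $\pi$. Let $V^*(h)=\sup_\pi V^\pi(h)$. Every trajectory through $h$ is followed by some policy, so $V^*(h)$ is the supremum of the scores of these trajectories.

The TQL critic $Z^\pi(h,a)$ is the return, counted from time $0$, of the trajectory that begins with $h$, takes $a$, and then follows $\pi$. (The notation of [1] indexes the remaining return by a state. As in the text and proofs of [1], the policy continues to see the full history.) The definitions give
$$\beta[Z^\pi(h,a)]=V^\pi(ha),\qquad V^\pi(h)=V^\pi(h\pi(h)),\qquad V^*(h)=\sup_aV^*(ha).\tag{1}$$
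In each of the first two identities, both sides score the same trajectory. The third groups trajectories by their next action.

A policy $\pi'$ is *greedy* for $\pi$ if $\pi'(h)$ maximizes $\beta[Z^\pi(h,a)]$ over $a$ at every $h$. A *run* is a finite or infinite sequence $\pi_0,\pi_1,\dots$ in which each policy is greedy for its predecessor. Ties may be broken arbitrarily. We write $V_k=V^{\pi_k}$, so that
$$V_k(h)=\beta[Z^{\pi_k}(h,\pi_k(h))].$$
We call $\pi$ *optimal* if $V^\pi=V^*$. Such a policy maximizes the RSRL objective $\mathbb E_{s_0\sim\rho_0}[V^\pi(s_0)]$ for any initial distribution $\rho_0$.

## 3 Postponement in Non-Terminating Tasks

We first settle the scope of the theorem. The control analysis of [1] supposes finitely many histories and actions, and its optimality proof treats episodic tasks. The improvement statement does not repeat these restrictions, but they cannot simply be removed.

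**Theorem 1 (Failure of Unrestricted Improvement).** *There is a discounted task with two actions, bounded scores, and uniformly bounded reward moments of each order, in which the greedy update strictly lowers a distortion risk measure of the return.*

The construction is in Appendix B.1. The agent may stop or wait. Stopping one step later always scores higher, so the greedy policy waits forever and earns nothing.

## 4 Solving RSRL with One Induction

### 4.1 Policy Improvement and Optimality

Let $\ell(h)$ be the largest number of steps that can remain after $h$. It is finite whenever there are finitely many histories, so the next theorem contains the guarantee of [1] in its original setting.

**Theorem 2 (Policy Improvement and Optimality).** *Suppose $\ell(h)<\infty$ for every history $h$. Then every run satisfies, for all $h$ and $k$,*

*(a) $V_k(h)\le V_{k+1}(h)$;*

*(b) $V_k(h)=V^*(h)$ if $k\ge\ell(h)$.*

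Put $h'=h\pi_{k+1}(h)$. The induction step is
$$\boxed{V_k(h)\ \le\ \max_aV_k(ha)\ =\ V_k(h')\ \le\ V_{k+1}(h')\ =\ V_{k+1}(h).}\tag{2}$$
The outer terms give improvement. The second term equals $V^*(h)$ as soon as the children have optimal values, which gives optimality. Appendix B.2 checks each link. No property of $\beta$ is used.

### 4.2 Arbitrary Horizons

List a trajectory $\tau$ through $h$ as $h_0=h$, $h_{n+1}=h_na_n$. The *tail condition* is
$$V^\pi(h_n)\longrightarrow J(\tau)\quad\text{for every trajectory }\tau\text{ and policy }\pi.\tag{T}$$
It holds automatically if all trajectories terminate, even when their lengths are unbounded.

**Theorem 3 (Arbitrary Horizons).** *Under (T), every run satisfies $V_k\le V_{k+1}$, and every infinite run satisfies $V_k(h)\to V^*(h)$ at every $h$.*

The proof, in Appendix B.3, again uses (2). The next lemma verifies (T) for discounted tasks.

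**Lemma 4 (Vanishing Tails).** *Let $\gamma<1$. Then (T) holds in each of the following cases:*

*(i) the rewards are uniformly bounded, and $g$ is any distortion;*

*(ii) $\sup_{s,a}\mathbb E|R(s,a)|^p<\infty$ for some $p\ge1$, and $g(u)+1-g(1-u)=O(u^\alpha)$ as $u\to0$ for some $\alpha>1/p$.*

See Appendix B.4 for the proof. When all reward moments are bounded, case (ii) covers every risk measure tested in [1] (Appendix A.1).

Strict improvement now follows as a consequence. Assume (T), let $\pi'$ be greedy for $\pi$, and suppose $V^{\pi'}=V^\pi$. Then $\pi,\pi',\pi',\dots$ is a run with constant values, so $V^\pi=V^*$ by Theorem 3. Hence a greedy update strictly improves a non-optimal policy at some history. Taking $\pi'=\pi$ also shows that a policy satisfying the optimality equation $V^\pi(h)=\max_aV^\pi(ha)$ is optimal.

## 5 Related Work

### 5.1 Rollout and Policy Iteration

Policy iteration is due to Howard [4]. The improvement half of the TQL guarantee is an instance of the rollout principle of Bertsekas, Tsitsiklis and Wu [5]. Bertsekas [6, Proposition 2.1] proves that principle for arbitrary trajectory costs, with partial trajectories as states. Proving rollout improvement by backward induction is also standard; see, for example, [7].

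The interlacing in (2) is the history-tree form of the classical comparison between policy iteration and value iteration [8, Section 6.4]. For additive rewards, termination within the horizon is known, and a recent proof appears in [9]. Condition (T) is a pointwise form of the continuity at infinity used in the one-shot deviation principle [10, Section 4.2].

### 5.2 Non-Additive Objectives

Ávila Pires et al. [11] analyze distributional policy iteration on states augmented by accumulated reward. They allow stochastic transitions and impose conditions on the objective.

The closest recent work is that of Ohnishi [12], who treats deterministic control of arbitrary functionals of path signatures. Lemma 3.8 there is the analogue of the first two identities in (1). That work also characterizes when greedy improvement holds and exhibits failure by postponement, a phenomenon it traces to classical total-reward dynamic programming. Theorem 1 realizes this phenomenon with discounting and a distortion risk measure.

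## 6 Example

Consider the undiscounted two-step task of [1], with $\beta=\mathrm{CVaR}_{0.1}$. The risky action $r$ pays $100$ with probability $0.9$ and $-10$ otherwise. The cautious action $c$ pays $-5$. The scores are $J(rr)=79$, $J(rc)=J(cr)=-15$ and $J(cc)=-10$. Starting from the policy that always takes $c$, we obtain:

| $k$ | $V_k(s_0r)$ | $V_k(s_0c)$ | $V_k(s_0)$ |
|---|---|---|---|
| 0 | $-15$ | $-10$ | $-10$ |
| 1 | $79$ | $-10$ | $-10$ |
| 2 | $79$ | $-10$ | $79$ |

The best score climbs one level per update, and the bound of Theorem 2(b) is attained.

## 7 Limitations

**Model.** Like the theorem of [1], our results concern deterministic transitions, exact evaluation, and deterministic policies that do not observe realized rewards. They do not analyze the neural implementation of TQL.

**Extent of the simplification.** For the improvement inequality alone, the rollout proof was already short, and ours uses the same mechanism. The saving is in the full guarantee, where optimality and termination no longer need arguments of their own.

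## 8 Conclusion and Future Work

The guarantee of TQL follows from one interlacing inequality on the tree of histories. The risk measure matters only in controlling infinite tails. With stochastic transitions, a policy no longer selects a single trajectory, and finding a useful substitute for (1) is a natural next step.

## A Additional Background

### A.1 Exponents of Common Distortions

- For mean, CVaR and POW, $g$ is Lipschitz, so $\alpha=1$ works in Lemma 4.
- For Wang, $g(u)=\Phi(\Phi^{-1}(u)-\eta)=\mathbb E\big[e^{\eta N-\eta^2/2}\mathbf 1\{N\le\Phi^{-1}(u)\}\big]$, where $N$ is standard normal. Cauchy–Schwarz gives $g(u)\le e^{\eta^2/2}\sqrt u$. Replacing $\eta$ by $-\eta$ bounds $1-g(1-u)$, so $\alpha=1/2$ works.
- For CPW with $\eta=0.71$, we have $g^{-1}(v)=v^\eta/(v^\eta+(1-v)^\eta)^{1/\eta}$. As $v\to0$, $g^{-1}(v)\sim v^\eta$ and $1-g^{-1}(1-v)\sim v^\eta/\eta$, so $\alpha=1/\eta$ works.

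### A.2 Comparison with Earlier Proofs

| Assertion | Argument in [1] | Argument here |
|---|---|---|
| Improvement | Unfolding along a trajectory (Appendix C.4) | Outer terms of (2) |
| Optimality | Optimality equation and a second induction against an optimal policy (Appendix C.5) | Second term of (2) |
| Termination | Strict improvement among finitely many policies | The same term, with the bound $\ell(h)$ |

The rollout proposition in [6] gives only the first row. The additive treatment in [9] proves improvement and then runs a separate induction for optimality. The theory in [12], built for a different infinite-horizon setting, begins by constructing a uniformly optimal policy through a well-ordering. In Theorem 2, the run itself produces that policy when the horizon is bounded.

## B Proofs

### B.1 Proof of Theorem 1

Take $\gamma=1/2$, and let
$$g(u)=1-\frac1{1-\ln(1-u)}\quad(u<1),\qquad g(1)=1.$$
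This is a continuous increasing distortion. If $X$ equals $x\ge0$ with probability $q>0$ and is $0$ otherwise, then
$$\beta[X]=x\,(1-g(1-q))=\frac{x}{1-\ln q}.$$

The non-terminal states are $0,1,2,\dots$, and the task starts at $0$. Waiting at $t$ pays $0$ and leads to $t+1$. Stopping at $t$ ends the episode. It pays $x_t=(2^{t+1}-1)(1+t^2)$ with probability $e^{-t^2}$, and $0$ otherwise. For each $p$, the moments $x_t^pe^{-t^2}$ are bounded in $t$.

Stopping at $t$ has score $2^{-t}x_t/(1+t^2)=2-2^{-t}$, and never stopping has score $0$. Let $\pi$ always stop. Since $2-2^{-t}$ strictly increases with $t$, the greedy policy $\pi'$ always waits. Thus $V^{\pi'}(0)=0<1=V^\pi(0)$. ∎

### B.2 Proof of Theorem 2

We induct on $\ell(h)$, treating all $k$ together. If $\ell(h)=0$, every value at $h$ equals $J(h)$.

Otherwise, (a) and (b) hold at all children of $h$. With $h'=h\pi_{k+1}(h)$,
$$V_k(h)\overset{(1)}{\le}\max_aV_k(ha)\overset{\text{greedy}}{=}V_k(h')\overset{\text{(a) at }h'}{\le}V_{k+1}(h')\overset{(1)}{=}V_{k+1}(h).$$
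This proves (a). If $k+1\ge\ell(h)$, then (b) at the children makes the second term equal to $\sup_aV^*(ha)=V^*(h)$. The last term cannot exceed $V^*(h)$, so it equals $V^*(h)$. This proves (b). ∎

### B.3 Proof of Theorem 3

Fix $k$ and let $D=V_k-V_{k+1}$. The three links of (2) that do not use induction give $D(h)\le D(h')$. So $D$ is non-decreasing along the trajectory of $\pi_{k+1}$ from $h$. By (T), it tends to $0$ along that trajectory. Hence $D(h)\le0$ for every $h$.

All of (2) now holds, and in particular $V_k(ha)\le V_{k+1}(h)$ for all $h,a,k$. Along any trajectory $\tau$ through $h=h_0$, this gives
$$V_0(h_k)\le V_1(h_{k-1})\le\dots\le V_k(h)\le V^*(h).$$
The left side tends to $J(\tau)$ by (T). Taking the supremum over $\tau$ yields $\lim_kV_k(h)=V^*(h)$. ∎

*Remark.* The first paragraph needs only $\limsup_nV_k(h_n)\le J(\tau)$ along trajectories that follow $\pi_{k+1}$. This weaker condition is also necessary, since improvement implies $V_k(h_n)\le V_{k+1}(h_n)=J(\tau)$. So the argument covers every case in which the improvement theorem is true.

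### B.4 Proof of Lemma 4

Put $p=\infty$ in case (i). In both cases, let $B=\sup_{s,a}\|R(s,a)\|_p/(1-\gamma)$. Let $G$ be the return of $\tau$, and let $G_n$ be the return of the trajectory that follows $\pi$ from $h_n$. The two trajectories either coincide or share their first $n$ actions. Use the same rewards on their common part. The triangle inequality gives
$$\|G_n\|_p\le B,\qquad\|G_n-G\|_p\le2B\gamma^n.$$
We must show that $\beta[G_n]\to\beta[G]$.

(i) The returns differ by at most $2B\gamma^n$ almost surely. Their quantile functions therefore differ by at most this amount, and so do their integrals against the probability measure $dg$.

(ii) Here $G_n\to G$ in distribution. This implies $F_{G_n}^{-1}(u)\to F_G^{-1}(u)$ at every continuity point $u$ of $F_G^{-1}$ [13, Lemma 21.2]. The exceptional set is countable, and it is $dg$-null because $g$ is continuous.

Put $m(u)=\min(u,1-u)$. If $x=F_{G_n}^{-1}(u)$, then $\mathbb P(|G_n|\ge|x|)\ge m(u)$. Markov's inequality gives
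$$|F_{G_n}^{-1}(u)|\le B\,m(u)^{-1/p}.$$
The set $\{2^{-j-1}<m(u)\le2^{-j}\}$ has $dg$-measure $O(2^{-\alpha j})$, so
$$\int_0^1 m(u)^{-1/p}\,dg(u)=O\Big(\sum_{j\ge1}2^{j(1/p-\alpha)}\Big)<\infty.$$
Dominated convergence gives $\beta[G_n]\to\beta[G]$. ∎
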